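\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}

\begin{document}
\title{Burst-Insertion Balls Are Isoperimetric: Unions of Error Balls under Multiple Bursts of Insertions or Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
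\maketitle

\begin{abstract}
In their work on sequence reconstruction, Lan, Sun, Yu, and Ge found the size $I_{q,b}(n,t)$ of the ball of $t$ bursts of exactly $b$ insertions around a $q$-ary sequence of length $n$, and the largest intersection of two such balls. These formulas give the smallest union of $M$ balls for $M\le 2$, and it is $q^{t(b-1)}$ times its value for $b=1$. We ask how small the union can be for larger $M$. For all $q\ge2$ and $b,t\ge1$, we determine the minimum at the following sizes.
\begin{itemize}
\item \textbf{Insertion Case:} Balls are themselves the sets that grow least. If $s\ge0$, $n>sb$, and $\cA$ consists of at least $I_{q,b}(n-sb,s)$ sequences of length $n$, then $t$ bursts produce from $\cA$ at least
\[
I_{q,b}(n-sb,s+t)
\]
sequences, and every ball of radius $s$ attains equality. This is a case of a lower bound that applies to every $M$ and is also exact for $M=jq^k\le q^{\min\{b,n\}}$ with $j\le q$. The factor $q^{t(b-1)}$ persists for $M\le q$, and it fails at $M=q+1$ whenever $b,n\ge2$. Subcubes of dimension at most $b$ are optimal, and those of dimension $b+1$ are not when $n\ge b+q$. For fixed $q,b,t$, we also find the limit of the least number of outputs per codeword among codes of rate at most $R\in(0,1)$.

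\smallskip
\item \textbf{Deletion Case:} The complement of a burst-insertion ball of radius $s\ge t$ has the fewest outputs for its size. Moreover, let $\ell=\lfloor n/b\rfloor\ge t$, $1\le j<q$, and $0\le r\le \ell-t$. The smallest union of $\sum_{i\le r}\binom{\ell}{i}j^{\ell-i}$ burst-deletion balls has size
\[
\sum_{i\le r}\binom{\ell-t}{i}j^{\ell-t-i}.
\]
The case $b=t=1$ proves a conjecture of Bollob\'as and Leader on coordinate deletion.
\end{itemize}
\end{abstract}

\section{Introduction}
In Levenshtein's sequence reconstruction problem \cite{Lev-JCTA,Lev-IT}, a decoder sees several distinct noisy copies of one sequence. Success is guaranteed exactly when the number of copies exceeds the largest intersection of two error balls. Levenshtein computed this intersection for insertions and for deletions, and later papers such as \cite{Sala,Gabrys} treated sequences drawn from an error-correcting code. Sun, Xi, and Ge \cite{Sun} solved the problem for one burst. Lan, Sun, Yu, and Ge \cite{Lan} solved it for $t$ bursts of length exactly $b$, over every alphabet for insertions and over the binary alphabet for deletions. Further bounds on burst-deletion balls and codes appear in \cite{Wang}.

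The two counting theorems for insertions in \cite{Lan} have the same shape. Passing from single insertions to bursts multiplies both the size of a ball and the largest intersection of two balls by $q^{t(b-1)}$. All balls have the same size, so the largest intersection of two is equivalent to the smallest union of two. The theorems are therefore the first two cases of one question: how small can the union of $M$ balls be? This union is the set of all reads that a pool of $M$ stored sequences can produce.

For $b=1$ this is a classical isoperimetric problem. Danh and Daykin \cite{Danh} and Ahlswede and Cai \cite{Ahlswede} solved the binary case for every $M$. The optimal sets are the initial segments of the order in Harper's theorem \cite{Harper}. Leck \cite{Leck} showed that over larger alphabets there is in general no order whose initial segments are all optimal. Bollob\'as and Leader observed that the sets $\{0,\ldots,j\}^n$ are optimal for deletion, by the Loomis--Whitney inequality. They conjectured that the same holds for the set of sequences in $\{0,\ldots,j\}^n$ with at most $r$ zeros. Both statements are recorded by R\"aty \cite{Raty}, who solved the variant in which only zeros may be deleted. He reported the conjecture \cite[Conjecture 1]{Raty} as open even when $\{0,\ldots,j\}$ is the whole alphabet, and we know of no later proof. The related diameter problem was recently solved for long sequences by Yu, Ge, and Schwartz \cite{Yu}. For $b\ge2$, we know of no earlier work on the smallest union of more than two balls.

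\subsection{Bursts of Insertions}
Let $\Sigma_q=\{0,\ldots,q-1\}$. A \textbf{$b$-burst-insertion} places $b$ arbitrary consecutive symbols at one position of a sequence. For $\bx\in\Sigma_q^n$, the ball $\cI_{t,b}(\bx)\subseteq\Sigma_q^{n+tb}$ consists of the results of $t$ successive $b$-burst-insertions. It is shown in \cite{Lan} that its size, for every $\bx$, is
\begin{equation}\label{eq:ball}
I_{q,b}(n,t)=q^{t(b-1)}\sum_{i=0}^t\binom{n+t}{i}(q-1)^i.
\end{equation}
For $\cA\subseteq\Sigma_q^n$, put $\cI_{t,b}(\cA)=\bigcup_{\bx\in\cA}\cI_{t,b}(\bx)$, and define
\[
U^+_{q,b}(n,t,M):=\min\{|\cI_{t,b}(\cA)|:\cA\subseteq\Sigma_q^n,\ |\cA|=M\}.
\]
If $N^+_{q,b}(n,t)$ is the largest intersection of two balls with distinct centers, then $U^+_{q,b}(n,t,2)=2I_{q,b}(n,t)-N^+_{q,b}(n,t)$. Hence \cite{Lan} establishes the \textbf{scaling law}
\begin{equation}\label{eq:scaling}
U^+_{q,b}(n,t,M)=q^{t(b-1)}\,U^+_{q,1}(n,t,M)
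\end{equation}
for $M=1$ and $M=2$.

\subsection{Bursts of Deletions}
A \textbf{$b$-burst-deletion} removes $b$ consecutive symbols. For $n\ge tb$ and $\cA\subseteq\Sigma_q^n$, let $\cD_{t,b}(\cA)\subseteq\Sigma_q^{n-tb}$ consist of the results of $t$ successive $b$-burst-deletions from members of $\cA$. Define
\[
U^-_{q,b}(n,t,M):=\min\{|\cD_{t,b}(\cA)|:\cA\subseteq\Sigma_q^n,\ |\cA|=M\}.
\]

\subsection{Problem Descriptions}
\begin{problem}[\textbf{Burst-Insertion Channels}]\label{pro:ins}
Determine $U^+_{q,b}(n,t,M)$, and decide how far the scaling law (\ref{eq:scaling}) extends.
\end{problem}

\begin{problem}[\textbf{Burst-Deletion Channels}]\label{pro:del}
Determine $U^-_{q,b}(n,t,M)$.
\end{problem}

\subsection{Our Contributions}
Section \ref{sec:ins} treats Problem \ref{pro:ins}. Theorem \ref{thm:general} gives a lower bound for every $M$. It is attained by every burst-insertion ball, and more generally by the union of the balls centered in a box of at most $q^b$ sequences (Theorem \ref{thm:main}). The two counting theorems for insertions in \cite{Lan} are its smallest cases. Theorem \ref{thm:limit} shows that the scaling law holds for $M\le q$ and fails at $M=q+1$ when $b,n\ge2$. It also shows that the bound $q^b$ on the box cannot be raised to $q^{b+1}$. Theorem \ref{thm:rate} gives the asymptotic answer for codes of rate at most $R$.

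Section \ref{sec:del} solves Problem \ref{pro:del} for two families of sizes. The first consists of the complements of the sets above (Theorem \ref{thm:large}). The second consists of sizes up to $q^{\lfloor n/b\rfloor}$ (Theorem \ref{thm:small}), and it contains the Bollob\'as--Leader conjecture.

We do not determine either minimum for every $M$. For $q=2$ and $b=1$, our exact values are already contained in \cite{Danh,Ahlswede}.

The proofs draw on three known ideas. Splitting a set by its first symbol and taking the better of two estimates is standard for inequalities of Harper and Kruskal--Katona type. Linear interpolation between consecutive balls is in the spirit of the fractional set systems of Bollob\'as and Leader \cite{BL}. For bursts, one symbol is not enough. We expose up to $b$ symbols and stop according to the conditional density of the set, an approach suggested by lower bounds for martingale maximal functions \cite{Gundy,Melas}. A decision to treat the exposed symbols as part of a burst remains available for $b$ steps, and this is how $b$ enters the result.

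\section{Notations}
Throughout, $q\ge2$ and $b\ge1$. For integers $i\le j$, a range $[i,j]$ of indices or symbols means $\{i,\ldots,j\}$. The set $\Sigma_q^0$ consists of the empty sequence. Concatenation of sequences or of sets is written $\circ$, and $0^m$ is the all-zero sequence of length $m$. The \textbf{density} of $\cA\subseteq\Sigma_q^n$ is $\mu(\cA)=|\cA|/q^n$. For a sequence $\bw$ of length at most $n$, let
\[
\cA/\bw:=\{\bu:\bw\circ\bu\in\cA\}.
\]
If $\bw$ is shorter than $n$, then $\mu(\cA/\bw)$ is the average of $\mu(\cA/(\bw\circ a))$ over $a\in\Sigma_q$.

A sequence $(c_i)_{i\in\mathbb Z}$ of nonnegative numbers is \textbf{log-concave} if its support is an interval that is bounded below and $c_i^2\ge c_{i-1}c_{i+1}$ for all $i$. Its consecutive ratios are non-increasing on the support, so
\begin{equation}\label{eq:lc}
c_{i+t}\,c_k\ge c_i\,c_{k+t}\qquad\text{for } i\le k \text{ and } t\ge0.
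\end{equation}
The convolution of two log-concave sequences is log-concave. This is proved for finite sequences in \cite{Hoggar}, and our version follows by truncation.

\section{Burst-Insertion Channels}\label{sec:ins}
By definition, $\cI_{t,b}(\cI_{s,b}(\cA))=\cI_{s+t,b}(\cA)$. Also, $\by\in\cI_{t,b}(\bx)$ if and only if
\begin{equation}\label{eq:form}
\by=\bu_0\circ x_1\circ\bu_1\circ\cdots\circ x_n\circ\bu_n,
\end{equation}
where the lengths of the $\bu_i$ are multiples of $b$ with sum $tb$. Indeed, each burst lengthens one $\bu_i$ by $b$. We set $\cI_{-1,b}(\cA)=\emptyset$. The third part of the following claim is the first-symbol decomposition of \cite{Lan}, stated for sets.

\begin{claim}\label{cla:ins}
Let $\cA\subseteq\Sigma_q^n$, and let $\bw$ have length $h$.
\begin{enumerate}
\item If $h\le b$, then $\mu(\cI_{1,b}(\cA)/\bw)\ge\mu(\cA)$.
\item If $h\le n$, then $\cI_{1,b}(\cA)/\bw\supseteq\cI_{1,b}(\cA/\bw)$.
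\item Let $\cS\subseteq\Sigma_q$ and $t\ge0$. The set $\cI_{t,b}(\cS\circ\cA)/a$ equals $\cI_{t,b}(\cA)$ if $a\in\cS$, and equals $\Sigma_q^{b-1}\circ\cI_{t-1,b}(\cS\circ\cA)$ if $a\notin\cS$.
\end{enumerate}
\end{claim}
\begin{IEEEproof}
Inserting the burst at the front gives $\cI_{1,b}(\cA)/\bw\supseteq\Sigma_q^{b-h}\circ\cA$, which proves 1). Inserting it after $\bw$ proves 2). In 3), the inclusions $\supseteq$ are clear. For the converse, write $\by$ as in (\ref{eq:form}) with $\bx\in\cS\circ\cA$. Removing the first symbol of $\bu_0\circ x_1\circ\bu_1$ leaves a block whose length is a multiple of $b$. This settles the case $a\in\cS$. If $a\notin\cS$, then $\bu_0$ is nonempty, and its first $b$ symbols form a burst.
\end{IEEEproof}

\subsection{The Size of the Union of the Balls Centered in a Box}
A \textbf{box} of length $\nu\ge1$ is a set
\[
\cK=0^{\nu-k-1}\circ[0,j-1]\circ\Sigma_q^k,\qquad j\in[1,q],\ k\in[0,\nu-1].
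\]
It has $jq^k$ members. The size of $\cI_{t,b}(\cK)$ is governed by a sum of geometric random variables.

\begin{definition}
For $0<\theta\le1$, let $\gamma_\theta(\xi)=\theta/(1-(1-\theta)\xi)$. Write a real number $\alpha\in(0,1]$ as $\alpha=\theta q^{-m}$, with $m\ge0$ an integer and $1/q\le\theta\le1$, and put
\[
\phi_\alpha:=\gamma_\theta\,\gamma_{1/q}^{\,m}.
\]
Since $\gamma_1=1$, this does not depend on the representation of $\alpha$. Let $T_\alpha$ be a random variable with probability generating function $\phi_\alpha$. Define $F(\alpha,s):=\Pr[T_\alpha\le s]$ for $s\in\mathbb Z$, and extend $F(\alpha,\cdot)$ to the real line by linear interpolation. Finally, put $f(\alpha,\sigma):=F(\alpha,\sigma)-F(\alpha,\sigma-1)$. Thus $f(\alpha,\cdot)$ is the linear interpolation of the values $\Pr[T_\alpha=s]$.
\end{definition}

\begin{lemma}\label{lem:box}
If $\cK$ is a box or a single sequence, then $\mu(\cI_{t,b}(\cK))=F(\mu(\cK),t)$ for all $t\ge0$. Moreover, for every $\cA\subseteq\Sigma_q^n$ and $m\ge0$,
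\begin{equation}\label{eq:prefix}
\mu(\cI_{t,b}(0^m\circ\cA))=\sum_{i=0}^tf(q^{-m},i)\,\mu(\cI_{t-i,b}(\cA)).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\cS\subseteq\Sigma_q$ be nonempty and $\theta=|\cS|/q$. By part 3) of Claim \ref{cla:ins},
\[
\mu(\cI_{t,b}(\cS\circ\cA))=\theta\,\mu(\cI_{t,b}(\cA))+(1-\theta)\,\mu(\cI_{t-1,b}(\cS\circ\cA)).
\]
So prefixing $\cS$ multiplies the series $\sum_t\mu(\cI_{t,b}(\cA))\xi^t$ by $\gamma_\theta(\xi)$. This gives (\ref{eq:prefix}). The first assertion follows by starting from $\cA=\Sigma_q^k$, $k\ge0$, whose series is $1/(1-\xi)$.
\end{IEEEproof}

The variable $T_{q^{-m}}$ counts the failures before the $m$-th success in trials with success probability $1/q$. Hence
\begin{equation}\label{eq:bin}
F(q^{-m},s)=\Pr[\mathrm{Bin}(m+s,1/q)\ge m]
\end{equation}
for integers $m,s\ge0$, and Lemma \ref{lem:box} contains (\ref{eq:ball}).

\begin{lemma}\label{lem:F}
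Let $0<\alpha\le1$, and let $\sigma\ge0$ be real.
\begin{enumerate}
\item We have $F(\alpha,-1)=0$, $F(\alpha,0)=\alpha$, and $F(1,\sigma)=1$. The function $F(\cdot,\sigma)$ is continuous and tends to $0$ as $\alpha\to0$. If $\alpha<1$, then $F(\alpha,\cdot)$ is strictly increasing on $[-1,\infty)$.
\item The sequences $(f(\alpha,\sigma+i))_{i\in\mathbb Z}$ and $(F(\alpha,i))_{i\in\mathbb Z}$ are log-concave.
\item If $\alpha\le1/q$, then $F(\alpha,\sigma)=\frac1qF(q\alpha,\sigma)+\frac{q-1}{q}F(\alpha,\sigma-1)$.
\item If $\alpha\le\beta\le1$, then $F(\alpha,\sigma)\le F(\beta,\sigma)$, and for integers $s,t\ge0$,
\[
\frac{F(\alpha,s+t)}{F(\alpha,s)}\ge\frac{F(\beta,s+t)}{F(\beta,s)}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part 1) follows from the definition. The distribution of $T_\alpha$ is a convolution of geometric distributions, so it is log-concave. Up to a shift, the two sequences in 2) are its convolutions with a sequence of at most two terms and with $(1,1,\ldots)$. Part 3) follows from $\phi_\alpha=\phi_{q\alpha}\gamma_{1/q}$ at integers, and then by interpolation.

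For 4), observe that when $\theta\le\theta'$ the series
\[
\frac{\gamma_\theta}{\gamma_{\theta'}}=\frac{\theta}{\theta'}\left(1+\frac{(\theta'-\theta)\xi}{1-(1-\theta)\xi}\right)
\]
has nonnegative coefficients with sum $1$. Applying this between consecutive powers of $1/q$, we see that $T_\alpha$ is distributed as $T_\beta+Z$ for an independent integer-valued $Z\ge0$. This gives the first inequality. By 2) and (\ref{eq:lc}),
\[
F(\beta,s-i+t)\,F(\beta,s)\ge F(\beta,s-i)\,F(\beta,s+t)\qquad\text{for } i\ge0.
\]
Averaging over $i=Z$ gives the second.
\end{IEEEproof}

\subsection{The Minimum Size of a Union of Radius-$t$ $b$-Burst-Insertion Balls}
The main result of this section is the following.

\begin{theorem}\label{thm:main}
Let $s,t\ge0$ and $n>sb$, and let $\cK$ be a box of length $n-sb$ with $|\cK|\le q^b$. For every $\cA\subseteq\Sigma_q^n$,
\[
|\cA|\ge|\cI_{s,b}(\cK)|\quad\Longrightarrow\quad|\cI_{t,b}(\cA)|\ge|\cI_{s+t,b}(\cK)|,
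\]
and $\cA=\cI_{s,b}(\cK)$ attains equality. In particular,
\[
U^+_{q,b}\big(n,t,I_{q,b}(n-sb,s)\big)=I_{q,b}(n-sb,s+t),
\]
and this minimum is attained by $\cI_{s,b}(\bx)$ for every $\bx\in\Sigma_q^{n-sb}$.
\end{theorem}

The induction needs a version in which the size of the box and the radius are real numbers. Call a pair $(\alpha,\sigma)$ \textbf{$n$-admissible} if
\[
0<\alpha\le1,\qquad\sigma\ge0,\qquad\alpha\le q^{(\lfloor\sigma\rfloor+1)b-n}.
\]

\begin{theorem}\label{thm:general}
Let $n,t\ge0$, and let $(\alpha,\sigma)$ be $n$-admissible. If $\cA\subseteq\Sigma_q^n$ and $\mu(\cA)\ge F(\alpha,\sigma)$, then $\mu(\cI_{t,b}(\cA))\ge F(\alpha,\sigma+t)$.
\end{theorem}

By part 1) of Lemma \ref{lem:F}, every positive density equals $F(\alpha,\sigma)$ for some $n$-admissible pair, since every $\alpha$ is allowed once $\sigma\ge n/b$. So Theorem \ref{thm:general} applies to sets of every size. Its proof rests on the next lemma, which places two curves above a common line.

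\begin{lemma}\label{lem:chord}
Let $0<\alpha<1$ and $\sigma\ge0$, and put $\alpha^+=\min\{1,q\alpha\}$. Let $L$ be the increasing affine function with
\[
L(F(\alpha,\sigma-1))=F(\alpha,\sigma),\qquad L(F(\alpha,\sigma))=F(\alpha,\sigma+1).
\]
Then the following hold:
\begin{enumerate}
\item $F(\alpha,\tau+1)\ge L(F(\alpha,\tau))$ for $\sigma-1\le\tau\le\sigma$;
\item $F(\beta,\sigma+1)\ge L(F(\beta,\sigma))$ for $\alpha\le\beta\le\alpha^+$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The points $(F(\alpha,\tau),F(\alpha,\tau+1))$ with $\tau\ge-1$ form the graph of a piecewise linear function. For an integer $s\ge0$, its slope on the piece $s-1\le\tau\le s$ is $f(\alpha,s+1)/f(\alpha,s)$. These slopes are non-increasing by log-concavity. So the function is concave and lies above its chord, which proves 1).

For 2), put $\rho=\alpha/\beta$, so that $1/q\le\rho\le1$. Write $\beta=\theta q^{-m}$ with $1/q\le\theta\le1$, and set
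\[
(\theta',\rho')=\begin{cases}(1,\theta\rho),&\text{if }\theta\rho\ge1/q,\\(q\theta\rho,1/q),&\text{otherwise.}\end{cases}
\]
In both cases $\theta'\rho'=\theta\rho$ and $\phi_\alpha=\gamma_{\theta'}\gamma_{\rho'}\gamma_{1/q}^{\,m}$. The number $c:=\theta'+\rho'-\theta-\rho$ equals $(1-\theta)(1-\rho)$ in the first case and $(q\theta-1)(q\rho-1)/q$ in the second. Hence $c\ge0$.

Write $e_\theta=1-(1-\theta)\xi=(1-\xi)+\theta\xi$. Then
\[
e_{\theta'}e_{\rho'}-e_\theta e_\rho=c\,\xi(1-\xi),\qquad \rho\,\phi_\beta=\phi_\alpha\,\frac{e_{\theta'}e_{\rho'}}{e_\theta}.
\]
For real $\tau\ge0$, define
\[
E(\tau):=\rho F(\beta,\tau)+(1-\rho)F(\alpha,\tau-1)-F(\alpha,\tau).
\]
The two identities above give
\[
\sum_{s\ge0}E(s)\xi^s=\frac{\rho\,\phi_\beta-e_\rho\,\phi_\alpha}{1-\xi}=\frac{c\,\xi\,\phi_\alpha}{e_\theta}.
\]
Comparing coefficients and interpolating, we obtain, with $0^0=1$,
\begin{equation}\label{eq:E}
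E(\tau)=c\sum_{i\ge1}(1-\theta)^{i-1}f(\alpha,\tau-i).
\end{equation}

The slope of $L$ is $\lambda=f(\alpha,\sigma+1)/f(\alpha,\sigma)$. By part 2) of Lemma \ref{lem:F} and (\ref{eq:lc}), we have $f(\alpha,\sigma+1-i)\ge\lambda f(\alpha,\sigma-i)$ for $i\ge1$. So (\ref{eq:E}) yields $E(\sigma+1)\ge\lambda E(\sigma)$. Finally,
\begin{align*}
\rho F(\beta,\sigma+1)+(1-\rho)F(\alpha,\sigma)
&=F(\alpha,\sigma+1)+E(\sigma+1)\\
&\ge F(\alpha,\sigma+1)+\lambda E(\sigma)\\
&=L\big(F(\alpha,\sigma)+E(\sigma)\big)\\
&\stackrel{(\ast)}{=}\rho L(F(\beta,\sigma))+(1-\rho)F(\alpha,\sigma),
\end{align*}
where $(\ast)$ uses the definition of $E(\sigma)$ and the fact that $L$ is affine. This proves 2).
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:general}]
If $(\alpha,\sigma)$ is $n$-admissible, then $(\alpha,\sigma+1)$ is $(n+b)$-admissible. So it suffices to treat $t=1$, which we do by induction on $n$.

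The set $\cA$ is nonempty because $F(\alpha,\sigma)\ge\alpha>0$. If $\cA=\Sigma_q^n$, there is nothing to prove. This covers $n=0$ and $\alpha=1$, so assume $n\ge1$ and $\alpha<1$. Let $\cB=\cI_{1,b}(\cA)$, and take $\alpha^+$ and $L$ from Lemma \ref{lem:chord}. Put
\[
z^-=F(\alpha,\sigma-1),\qquad z^*=F(\alpha,\sigma),\qquad z^+=F(\alpha^+,\sigma).
\]
Then $0\le z^-<z^*\le z^+\le1$, and our goal is $\mu(\cB)\ge L(z^*)$. Define
\[
\psi(z)=\begin{cases}L(z^-),&\text{if }z\le z^-,\\L(z),&\text{if }z^-\le z\le z^+,\\L(z^+),&\text{if }z\ge z^+.\end{cases}
\]

We first show that any $q$ real numbers $z_a$ between $0$ and $1$, with average $z$, satisfy
\begin{equation}\label{eq:avg}
\frac1q\sum_{a\in\Sigma_q}\psi(z_a)\ge L(\min\{z,z^*\}).
\end{equation}
If every $z_a\le z^+$, then $\psi(z_a)\ge L(z_a)$ for all $a$, and the left side is at least $L(z)$. Otherwise $z^+<1$, which forces $\alpha^+=q\alpha<1$. The left side is then at least $\frac1qL(z^+)+\frac{q-1}{q}L(z^-)$. This equals $L(z^*)$ by part 3) of Lemma \ref{lem:F}, so (\ref{eq:avg}) holds.

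Next we show that every sequence $\bw$ of length $h\in[1,\min\{b,n\}]$ satisfies
\begin{equation}\label{eq:key}
\mu(\cB/\bw)\ge\psi(\mu(\cA/\bw)).
\end{equation}
We use downward induction on $h$. Let $z=\mu(\cA/\bw)$. There are four cases.
\begin{itemize}
\item \textbf{The case of $z\le z^-$:} By part 1) of Claim \ref{cla:ins},
\[
\mu(\cB/\bw)\ge\mu(\cA)\ge z^*=L(z^-)=\psi(z).
\]

\item \textbf{The case of $z\ge z^*$:} By continuity, there is a $\beta$ with $\alpha\le\beta\le\alpha^+$ and $F(\beta,\sigma)=\min\{z,z^+\}$. Since $\beta\le q\alpha$ and $h\ge1$, the pair $(\beta,\sigma)$ is $(n-h)$-admissible. Therefore
\[
\mu(\cB/\bw)\ge\mu(\cI_{1,b}(\cA/\bw))\stackrel{(\ast)}{\ge}F(\beta,\sigma+1)\stackrel{(\star)}{\ge}L(F(\beta,\sigma))=\psi(z).
\]
The first step is part 2) of Claim \ref{cla:ins}, $(\ast)$ is the induction on $n$, and $(\star)$ is part 2) of Lemma \ref{lem:chord}.

\item \textbf{The case of $z^-<z<z^*$ and $h=b$:} Write $z=F(\alpha,\tau)$ with $\sigma-1<\tau<\sigma$. Suppose that $\tau<0$. Then $\lfloor\sigma\rfloor=0$, so admissibility gives $0<z<\alpha\le q^{-(n-b)}$. This is impossible for the density of a subset of $\Sigma_q^{n-b}$. Hence $\tau\ge0$. Since $\lfloor\tau\rfloor\ge\lfloor\sigma\rfloor-1$, the pair $(\alpha,\tau)$ is $(n-b)$-admissible. The induction on $n$ and part 1) of Lemma \ref{lem:chord} now give
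\[
\mu(\cB/\bw)\ge\mu(\cI_{1,b}(\cA/\bw))\ge F(\alpha,\tau+1)\ge L(z)=\psi(z).
\]

\item \textbf{The case of $z^-<z<z^*$ and $h<b$:} Here $0<z<1$, so $h<n$. Thus (\ref{eq:key}) is already known for all extensions $\bw\circ a$. Averaging over $a$ and using (\ref{eq:avg}), we get $\mu(\cB/\bw)\ge L(z)=\psi(z)$.
\end{itemize}
This proves (\ref{eq:key}). We apply it with $h=1$ and use (\ref{eq:avg}) once more. Since $\mu(\cA)\ge z^*$,
\[
\mu(\cB)\ge\frac1q\sum_{a\in\Sigma_q}\psi(\mu(\cA/a))\ge L(z^*)=F(\alpha,\sigma+1).
\]
The induction is complete.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $\alpha=\mu(\cK)=|\cK|q^{sb-n}$. Since $|\cK|\le q^b$, the pair $(\alpha,s)$ is $n$-admissible. By Lemma \ref{lem:box}, the sets $\cI_{s,b}(\cK)$ and $\cI_{s+t,b}(\cK)$ have densities $F(\alpha,s)$ and $F(\alpha,s+t)$. So Theorem \ref{thm:general} gives the inequality. For the last assertion, take $\cK=\{0^{n-sb}\}$ and recall that the size of a ball does not depend on its center.
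\end{IEEEproof}

\subsection{The Range of the Scaling Law}
Taking $\sigma=0$ in Theorem \ref{thm:general} gives an explicit answer for small sets.

\begin{corollary}\label{cor:small}
If $1\le M\le q^{\min\{b,n\}}$, then $U^+_{q,b}(n,t,M)\ge q^{n+tb}F(M/q^n,t)$. If in addition $M=jq^k$ with $j\in[1,q]$ and $k\in[0,n-1]$, then a box is optimal, and
\begin{equation}\label{eq:small}
U^+_{q,b}(n,t,M)=q^{t(b-1)}M\sum_{i=0}^t(q-j)^i\,I_{q,1}(n-k-1,t-i).
\end{equation}
\end{corollary}
\begin{IEEEproof}
The pair $(M/q^n,0)$ is $n$-admissible, and a box attains the bound by Lemma \ref{lem:box}. Expanding $\phi_{M/q^n}=\gamma_{j/q}\,\phi_{q^{-(n-k-1)}}$ gives (\ref{eq:small}).
\end{IEEEproof}

\begin{remark}
We have $\sum_tI_{q,1}(n,t)\xi^t=(1-q\xi)^{-1}(1-(q-1)\xi)^{-n}$. With this series, the case $M=2$ of (\ref{eq:small}) becomes
\[
N^+_{q,b}(n,t)=2q^{t(b-1)}\sum_{i=1}^t(q-2)^{i-1}I_{q,1}(n,t-i),
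\]
which is the intersection theorem of \cite{Lan}.
\end{remark}

The next theorem locates the first failure of the scaling law, and the first dimension at which subcubes stop being optimal.

\begin{theorem}\label{thm:limit}
Let $n,t\ge1$.
\begin{enumerate}
\item The scaling law (\ref{eq:scaling}) holds for every $M\in[1,q]$.
\item If $b,n\ge2$, then $U^+_{q,b}(n,t,q+1)>q^{t(b-1)}U^+_{q,1}(n,t,q+1)$.
\item The subcube $0^{n-k}\circ\Sigma_q^k$ attains $U^+_{q,b}(n,t,q^k)$ for $k\le\min\{b,n\}$. It does not attain this minimum when $k=b+1$ and $n\ge b+q$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part 1) and the first half of 3) follow from Corollary \ref{cor:small}.

For 2), let $\theta=(q+1)/q^2$ and $\cA_0=(0\circ\Sigma_q)\cup\{10\}$, so that $|\cA_0|=q+1$. A sequence of length $u+2$ lies outside $\cI_{u,1}(\cA_0)$ exactly in two cases. Either all its symbols are nonzero, or it ends in $0$ and its other symbols avoid $\{0,1\}$. Hence
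\[
1-\mu(\cI_{u,1}(\cA_0))=\frac{q-1}{q}\Big(1-\frac1q\Big)^{u+1}+\frac1q\Big(1-\frac2q\Big)^{u+1}\ge(1-\theta)^{u+1}=1-F(\theta,u).
\]
The inequality follows from the convexity of $z^{u+1}$, and it is strict for $u\ge1$. By (\ref{eq:prefix}) and the identity $\phi_{\theta q^{2-n}}=\phi_{q^{2-n}}\gamma_\theta$,
\[
\mu(\cI_{t,1}(0^{n-2}\circ\cA_0))<F\big((q+1)/q^n,t\big).
\]
On the other hand, $q+1\le q^{\min\{b,n\}}$. So Corollary \ref{cor:small} gives $U^+_{q,b}(n,t,q+1)\ge q^{n+tb}F((q+1)/q^n,t)$, and 2) follows.

For the second half of 3), compare $\cA_1=\cI_{1,b}(0^q)$ with $\cA_2=0^{q-1}\circ\Sigma_q^{b+1}$. Both have length $b+q$, and both have $q^{b+1}$ members by (\ref{eq:ball}). For $u\ge0$, let $X\sim\mathrm{Bin}(q+u-1,1/q)$ and $Y\sim\mathrm{Bin}(2,1/q)$ be independent. By Lemma \ref{lem:box} and (\ref{eq:bin}),
\begin{align*}
\mu(\cI_{u,b}(\cA_1))-\mu(\cI_{u,b}(\cA_2))
&=\Pr[X+Y\ge q]-\Pr[X\ge q-1]\\
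&=\frac1{q^2}\Pr[X=q-2]-\frac{(q-1)^2}{q^2}\Pr[X=q-1]\\
&=-\frac{u}{q^2}\Pr[X=q-2].
\end{align*}
The last step uses $\Pr[X=q-1]=\frac{u+1}{(q-1)^2}\Pr[X=q-2]$. The difference is zero for $u=0$ and negative for $u\ge1$. By (\ref{eq:prefix}), the set $0^{n-b-q}\circ\cA_1$ therefore has fewer outputs than the subcube $0^{n-b-q}\circ\cA_2$.
\end{IEEEproof}

\begin{example}
Let $q=b=2$, $n=4$, and $t=1$. The ball
\[
\cI_{1,2}(00)=\{0000,0001,0010,0011,0100,0110,1000,1100\}
\]
produces $I_{2,2}(2,2)=44$ sequences of length $6$, and no set of eight sequences produces fewer. The subcube $0\circ\Sigma_2^3$ produces $48$.
\end{example}

\subsection{The Number of Outputs of a Code of Given Rate}
Let $H_q$ be the $q$-ary entropy function, and put
\[
R_b(p):=1-\frac{1-H_q(p)}{1+(b-1)p}.
\]
This function increases continuously and strictly from $0$ to $1$ as $p$ goes from $0$ to $1-1/q$.

\begin{theorem}\label{thm:rate}
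Fix $q,b,t$ and $0<R<1$, and let $p\in(0,1-1/q)$ solve $R_b(p)=R$. Then
\[
\lim_{n\to\infty}\ \min_{\substack{\cA\subseteq\Sigma_q^n\\1\le|\cA|\le q^{Rn}}}\frac{|\cI_{t,b}(\cA)|}{|\cA|}=\left(\frac{(q-1)q^{b-1}}{p}\right)^t.
\]
\end{theorem}
\begin{IEEEproof}
Let $m=n-sb\ge1$, and suppose that $1\le|\cA|\le I_{q,b}(m,s)$. By part 1) of Lemma \ref{lem:F}, we can write $\mu(\cA)=F(\alpha,s)$ with $\alpha\le q^{-m}$. The pair $(\alpha,s)$ is $n$-admissible. Theorem \ref{thm:general} and part 4) of Lemma \ref{lem:F} give
\begin{equation}\label{eq:ratio}
\frac{|\cI_{t,b}(\cA)|}{|\cA|}\ge q^{tb}\,\frac{F(\alpha,s+t)}{F(\alpha,s)}\ge\frac{I_{q,b}(m,s+t)}{I_{q,b}(m,s)}.
\end{equation}
The ball $\cI_{s,b}(0^m)$ attains the right side.

Fix $p'\in(0,1-1/q)$ and take $s=\lfloor p'n/(1+(b-1)p')\rfloor$, so that $s/(m+s)\to p'$. Read from the last term backward, the consecutive ratios of the terms in (\ref{eq:ball}) decrease, and each fixed one tends to $\eta=p'/((q-1)(1-p'))<1$. Thus, for fixed $u\ge0$,
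\[
I_{q,b}(m,s+u)=\frac{1+o(1)}{1-\eta}\binom{m+s+u}{s+u}\big((q-1)q^{b-1}\big)^{s+u}.
\]
It follows that $I_{q,b}(m,s)=q^{(R_b(p')+o(1))n}$, and that the right side of (\ref{eq:ratio}) tends to $((q-1)q^{b-1}/p')^t$.

If $p'>p$ and $n$ is large, then (\ref{eq:ratio}) applies to every set in the minimum. If $p'<p$ and $n$ is large, then the ball $\cI_{s,b}(0^m)$ is one of these sets. Letting $p'\to p$ from both sides proves the theorem.
\end{IEEEproof}

For $b\ge2$ we have $R_b(p)>R_1(p)$ when $0<p<1-1/q$. So at every rate in $(0,1)$ and for $t\ge1$, the limit is strictly larger than $q^{t(b-1)}$ times its value for $b=1$.

\section{Burst-Deletion Channels}\label{sec:del}
We now turn to Problem \ref{pro:del}. The following facts are immediate from the definitions.

\begin{claim}\label{cla:del}
Let $\cA\subseteq\Sigma_q^n$ with $n\ge tb$ and $t\ge1$.
\begin{enumerate}
\item For $\cB\subseteq\Sigma_q^{n-tb}$, we have $\cD_{t,b}(\cA)\cap\cB=\emptyset$ if and only if $\cA\cap\cI_{t,b}(\cB)=\emptyset$.
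\item If $\bw$ has length $b$, then $\cD_{1,b}(\cA)\supseteq\cA/\bw$.
\item If $0\le h\le n-b$, then $|\cD_{1,b}(\cA)|\ge\sum_{\bw\in\Sigma_q^h}|\cD_{1,b}(\cA/\bw)|$.
\end{enumerate}
\end{claim}

\subsection{The Minimum Size of a Union of Many Burst-Deletion Balls}
\begin{theorem}\label{thm:large}
Let $s\ge t\ge1$ and $n>sb$, and let $\cK$ be a box of length $n-sb$ with $|\cK|\le q^b$. Then
\[
U^-_{q,b}\big(n,t,q^n-|\cI_{s,b}(\cK)|\big)=q^{n-tb}-|\cI_{s-t,b}(\cK)|,
\]
and the minimum is attained by $\Sigma_q^n\setminus\cI_{s,b}(\cK)$. For a one-element box, the complement of any ball $\cI_{s,b}(\bx)$ with $\bx\in\Sigma_q^{n-sb}$ attains it.
\end{theorem}
\begin{IEEEproof}
By part 1) of Claim \ref{cla:del}, the outputs of $\Sigma_q^n\setminus\cI_{s,b}(\cK)$ avoid $\cI_{s-t,b}(\cK)$. This gives the upper bound, and the same argument applies to any single center $\bx$.

For the lower bound, let $\alpha=\mu(\cK)$. We may assume $\alpha<1$, since otherwise both sides are zero. Let $\mu(\cA)=1-F(\alpha,s)$, and put $\cB=\Sigma_q^{n-tb}\setminus\cD_{t,b}(\cA)$. Suppose that $\mu(\cB)>F(\alpha,s-t)$. Then $\mu(\cB)\ge F(\alpha,s-t+\varepsilon)$ for some $\varepsilon>0$. The pair $(\alpha,s-t+\varepsilon)$ is $(n-tb)$-admissible, so Theorem \ref{thm:general} gives
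\[
\mu(\cI_{t,b}(\cB))\ge F(\alpha,s+\varepsilon)>1-\mu(\cA).
\]
But $\cI_{t,b}(\cB)$ is disjoint from $\cA$ by part 1) of Claim \ref{cla:del}, a contradiction.
\end{IEEEproof}

\subsection{The Minimum Size of a Union of Few Burst-Deletion Balls}
For integers $j\ge1$, $\ell\ge0$, and $r$, let $\mathcal W_j(\ell,r)$ be the set of sequences in $[0,j]^\ell$ with at most $r$ zeros. Its size is
\[
W_j(\ell,r):=\sum_{0\le i\le\min\{r,\ell\}}\binom{\ell}{i}j^{\ell-i}.
\]

\begin{theorem}\label{thm:small}
Let $\ell=\lfloor n/b\rfloor\ge t\ge1$, $j\in[1,q-1]$, and $r\ge0$. Then
\[
U^-_{q,b}\big(n,t,W_j(\ell,r)\big)=W_j(\ell-t,r).
\]
In particular, $\mathcal W_j(n,r)$ has the smallest single-deletion shadow among all subsets of $\Sigma_q^n$ of its size, as Bollob\'as and Leader conjectured.
\end{theorem}

Fix $j$, and extend $W_j(\ell,\cdot)$ to the real line by linear interpolation. Counting by the first symbol and interpolating gives
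\begin{equation}\label{eq:pascal}
W_j(\ell,\rho)=jW_j(\ell-1,\rho)+W_j(\ell-1,\rho-1)\qquad\text{for }\ell\ge1\text{ and real }\rho.
\end{equation}
For $\ell\ge1$, define $g_\ell$ on $[0,\infty)$ by
\[
g_\ell(W_j(\ell,\rho))=W_j(\ell-1,\rho),
\]
and by $g_\ell(z)=(j+1)^{\ell-1}$ for $z\ge(j+1)^\ell$. For $r\in[0,\ell]$, its slope on the piece $r-1\le\rho\le r$ is
\[
\frac{\binom{\ell-1}{r}j^{\ell-1-r}}{\binom{\ell}{r}j^{\ell-r}}=\frac{\ell-r}{\ell j}.
\]
So $g_\ell$ is concave and non-decreasing, and $g_\ell(0)=0$. In particular, $g_\ell$ is subadditive.

\begin{lemma}\label{lem:shadow}
Let $\ell\ge1$. Every set $\cA$ of sequences of length $\ell$ over any finite alphabet satisfies $|\cD_{1,1}(\cA)|\ge g_\ell(|\cA|)$.
\end{lemma}
\begin{IEEEproof}
We use induction on $\ell$, and we may assume that $\cA$ is nonempty. For $\ell=1$, we have $|\cD_{1,1}(\cA)|=1\ge g_1(|\cA|)$.

Let $\ell\ge2$. By passing to a subset, we may assume $|\cA|\le(j+1)^\ell$. Write $|\cA|=W_j(\ell,\rho)$, and put
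\[
d=W_j(\ell-1,\rho),\qquad d'=W_j(\ell-1,\rho-1).
\]
Then $d>0$, $0\le d'\le d$, and $|\cA|=jd+d'$ by (\ref{eq:pascal}). We must show that $|\cD_{1,1}(\cA)|\ge d$. If $|\cA/a|\ge d$ for some symbol $a$, this follows from part 2) of Claim \ref{cla:del}.

Otherwise, the numbers $z_a=|\cA/a|$ lie between $0$ and $d$ and have sum $jd+d'$. Whenever two of them lie strictly between $0$ and $d$, move them apart, keeping their sum, until one reaches $0$ or $d$. By concavity, this does not increase $\sum_ag_{\ell-1}(z_a)$. The process ends with $j$ numbers equal to $d$, one further number equal to $d'$ if $d'>0$, and all others zero. Therefore
\begin{align*}
|\cD_{1,1}(\cA)|
&\stackrel{(\ast)}{\ge}\sum_ag_{\ell-1}(|\cA/a|)\\
&\ge j\,g_{\ell-1}(d)+g_{\ell-1}(d')\\
&=jW_j(\ell-2,\rho)+W_j(\ell-2,\rho-1)\stackrel{(\star)}{=}d,
\end{align*}
where $(\ast)$ uses part 3) of Claim \ref{cla:del} and the induction hypothesis, and $(\star)$ is (\ref{eq:pascal}).
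\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:small}]
Let $\cA\subseteq\Sigma_q^n$ and $h=n-\ell b$. For $\bw\in\Sigma_q^h$, regard $\cA/\bw$ as a set of sequences of length $\ell$ over the alphabet $\Sigma_q^b$. Deleting one letter of this alphabet is a $b$-burst-deletion. Part 3) of Claim \ref{cla:del}, Lemma \ref{lem:shadow}, and subadditivity give
\[
|\cD_{1,b}(\cA)|\ge\sum_{\bw\in\Sigma_q^h}g_\ell(|\cA/\bw|)\ge g_\ell(|\cA|).
\]
So $|\cA|\ge W_j(\ell,r)$ implies $|\cD_{1,b}(\cA)|\ge W_j(\ell-1,r)$. Since $\lfloor(n-b)/b\rfloor=\ell-1$, we can apply this $t$ times, which proves the lower bound.

For the upper bound, let $\cA$ consist of the sequences $\bx\in\Sigma_q^n$ such that
\[
x_bx_{2b}\cdots x_{\ell b}\in\mathcal W_j(\ell,r)
\]
and all other symbols are zero. A burst removes exactly one position from each residue class modulo $b$, and every remaining symbol keeps its residue. Hence each member of $\cD_{t,b}(\cA)$ is zero outside the multiples of $b$, and on these positions it forms a member of $\mathcal W_j(\ell-t,r)$. Thus $|\cD_{t,b}(\cA)|\le W_j(\ell-t,r)$. For $b=1$, the set $\cA$ is $\mathcal W_j(n,r)$ itself.
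\end{IEEEproof}

\section{Conclusion}
The ball size and the intersection size for burst insertions found in \cite{Lan} are the first two values of an isoperimetric function. We have determined this function at the size of every ball, for every alphabet and every burst length. Its scaling by $q^{t(b-1)}$ lasts up to $q$ centers and fails at $q+1$ when $b,n\ge2$. For burst deletions we have found two families of optimal sets, one of which settles the Bollob\'as--Leader conjecture. The following questions remain open:
\begin{itemize}
\item What is $U^+_{q,b}(n,t,M)$ between the sizes covered by Theorem \ref{thm:main}? For $q=2$ and $b\ge2$, is there an order whose initial segments are all optimal, as there is for $b=1$?
\item What is $U^-_{q,b}(n,t,M)$ at the sizes not covered by Theorems \ref{thm:large} and \ref{thm:small}?
\item Which sets attain equality in Theorem \ref{thm:main}?
\end{itemize}

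\end{document}
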